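\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{\textbf{Characterizing Minimal Affine Equivariant Logarithmic Bregman Divergences with Derivatives}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density power divergence (DPD) and the logarithmic density power divergence (LDPD) yield robust, affine equivariant estimators which need no smoothing of the data. Ray, Pal, Kar and Basu \cite{R21} showed that no other Bregman function of the value of a density admits the logarithmic transformation linking these two families. We continue the search on $\R^d$, $d\ge2$, with vector valued Bregman functions of the density and its derivatives, without explicit dependence on the location. We allow all smooth transformations whose gradient in the cross term is interior to the cone of convex combinations of the components, in a sense made precise below. We prove that an affine equivariant divergence of this kind, generated with derivatives of order $n$, needs at least $\binom{d+2n-1}{2n}$ sample averages, and that this number is attained for all $d$ and $n$. At the smallest value, $d(d+1)/2$, the averages are determined by one parameter $\alpha\in[0,1]$. Applying $\log\det$ to each segment then produces a new affine invariant family with density power weights. Up to a constant factor, it consists of all equivariant $\log\det$ transforms of matrix Bregman functions of size at most $d$ which involve derivatives. Its member $\alpha=0$ needs no integral of the model. For smooth, non-degenerate criteria which only average functions of the derivatives of the log density, we obtain the bound $d(d+1)/2$ without any convexity assumption, and show that every criterion attaining it ranks densities as this member does, wherever the latter is finite.
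\end{abstract}

\section{Introduction}\label{sec1}

A divergence between a data density $g$ and a model density $f$ is easiest to use when its minimization over $f$ involves $g$ only through expectations, since these can be replaced by sample averages. Such divergences are called non-kernel \cite{JB19}. The DPD of \cite{B98} and the LDPD of \cite{J01,FE08} are the best known robust examples. Each uses a single average, that of $f^\alpha$, and each gives estimators which transform correctly under affine changes of coordinates. The LDPD arises by taking the logarithm of each of the three integrals in the DPD.

Several results suggest that there is little else to find. It is shown in \cite{R21} that this piecewise logarithm turns a Bregman divergence into a divergence only when the convex function is a power. The functions which may replace the logarithm are determined in \cite{R23}; see also \cite{K25}. Kanamori and Fujisawa \cite{KF14} prove, under regularity conditions, that an affine invariant divergence built from one average $\int gU(f)$ and one integral $\int V(f)$ belongs to their H\"older class. All of these results concern a single average of a function of the value of $f$. The concluding section of \cite{KF14} asks for wider classes of affine invariant scores, and for the equivariant estimators which arise when derivatives of $f$ are allowed.

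Derivatives matter because they can remove the integral of the model, including its normalizing constant. This is the basis of score matching \cite{H05} and of the local scoring rules studied on the real line in \cite{PDL12,EG12}. Score matching, however, depends on a choice of inner product on $\R^d$. An affine invariant version, weighted by a matrix computed from one of the two densities, is used for variational inference in \cite{C24}. Density power weights are combined with score matching in \cite{E25}, where they lead to estimating equations which in general do not come from an objective function.

In this paper we determine how many averages an affine equivariant divergence must use before derivatives can enter, and which divergences appear first. We work in dimension $d\ge2$, with the smooth transforms of vector valued Bregman divergences defined in Section~\ref{sec21}. Theorem~\ref{main} shows that the least number of averages for a Bregman function of order $n$ is exactly $\binom{d+2n-1}{2n}$. With $d(d+1)/2$ averages, the data can enter only through
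\begin{align}\label{Mintro}
M_\alpha(g,f)=-\int g\,f^\alpha\Big(\frac{2}{1+\alpha}\nabla^2\log f+\nabla\log f\,\nabla\log f^{\top}\Big),\qquad 0\le\alpha\le1 .
\end{align}
For each such $\alpha$ the piecewise logarithm works again, in the form of $\log\det$, and we prove the analogue of the uniqueness theorem of \cite{R21} for the resulting family. Theorem~\ref{free} treats smooth, non-degenerate criteria which depend only on derivatives of $\log f$ at the observations. Here no Bregman structure is assumed, and equivariance with the least possible number of averages forces both the matrix $M_0$ and its determinant.

\section{Bregman Divergence with Derivatives}\label{sec2}

\subsection{Usual Bregman Divergence and Its Transforms}\label{sec21}

Throughout, $d\ge2$, $d_*:=d(d+1)/2$, and integrals are over $\R^d$ with respect to Lebesgue measure. Let $\PP^*$ be the set of smooth positive probability densities $f$ such that $f(x)\le Ke^{-\delta|x|}$ for some $K,\delta>0$ and every derivative of $\log f$ grows at most polynomially. Let $\PP\subset\PP^*$ consist of those $f$ for which every derivative of $\log f$ of positive order is bounded. Our examples are valid on $\PP^*$, which contains the normal densities, while our characterizations use only $\PP$. For an invertible matrix $A$ put $f_A(x):=|\det A|f(Ax)$.

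The $k$-\textit{jet} of $f$ at $x$ is the vector $(\partial^\beta f(x))_{|\beta|\le k}$. The $k$-jets of positive functions form an open half space $\JJ_k$. By changing a density on a compact set, we can find a member of $\PP$ with any prescribed jets at finitely many points. A \textit{score} is a continuous real function $s$ on some $\JJ_k$, and $s[f](x)$ is its value at the jet of $f$ at $x$. We always regard the scores under discussion as defined on a common $\JJ_k$ with $k\ge2$.

A smooth convex function $b$ on $\JJ_n$, with partial derivatives $b_\beta$, generates the Bregman divergence
\begin{align}\label{breg}
\int\Big(\sum_\beta b_\beta[f]\,\partial^\beta f-b[f]\Big)-\int\sum_\beta b_\beta[f]\,\partial^\beta g+\int b[g].
\end{align}
When integration by parts is valid, the middle segment is the expectation $\int g\,Eb[f]$ of the score
$$Eb[f]:=\sum_\beta(-1)^{|\beta|}\partial^\beta\big(b_\beta[f]\big).$$
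We shall always use the cross segment in this form. For a smooth map $B:\JJ_n\to\R^m$, define $EB$ componentwise and let
$$\Lambda_B:=\{\lambda\in\R^m:\ \lambda\cdot B\text{ is convex}\}.$$
Linear functions of the derivatives do not contribute to $EB$. We therefore say that $B$ has \textit{order} $n\ge1$ if it is not the sum of a function on $\JJ_{n-1}$ and a linear function.

Now let $s=(s_1,\dots,s_m)$ and $\psi=(\psi_1,\dots,\psi_l)$, $l\ge0$, be vectors of scores. We call
\begin{align}\label{crit}
C(g,f)=T\Big(\int g\,s[f],\ \int\psi[f]\Big)\in[-\infty,\infty)
\end{align}
a \textit{criterion with $m$ averages} if the following hold for all $g,f\in\PP$.
\begin{itemize}
\item[(C1)] The integrals converge absolutely, and $T$ is finite and continuously differentiable near every argument which arises with $g=f$.
\item[(C2)] The associated divergence $D(g,f):=C(g,g)-C(g,f)$ is non-negative.
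\end{itemize}
We do not need to assume that $D$ vanishes only for $g=f$, although all our examples have this property. Let $\lambda(g)\in\R^m$ be the gradient of $T$ in its first argument at $f=g$. We call $\sigma_g:=\lambda(g)\cdot s$ the \textit{tangent score} at $g$. The criterion is
\begin{itemize}
\item \textit{non-degenerate} if no tangent score is constant;
\item a \textit{Bregman transform of order $n$} if $s=EB$ for some $B$ of order $n$, and every $\lambda(g)$ is an interior point of $\Lambda_B$;
\item \textit{piecewise} if $T(u,u')=\Phi(u)-\Psi(u')$ with $\Psi$ finite;
\item \textit{equivariant} if, for all invertible $A$ and all $g,f,\tilde f\in\PP$,
$$C(g,f)\ge C(g,\tilde f)\iff C(g_A,f_A)\ge C(g_A,\tilde f_A).$$
\end{itemize}
If $1,s_1,\dots,s_m$ are linearly independent, non-degeneracy says that $\lambda(g)\neq0$. For a single convex function, the interior condition says that $T$ has positive slope in the cross segment, as the identity and the logarithm do. Translations leave (\ref{crit}) unchanged, so the last property says exactly that the set of minimizers of $D(g,\cdot)$ is affine equivariant in every model contained in $\PP$.

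\subsection{Logarithmic Bregman Functions with Matrix Values}

We put $\log\det M:=-\infty$ if the symmetric matrix $M$ is not positive definite. Suppose that $B$ takes values in the symmetric $r\times r$ matrices and that $v^\top Bv$ is convex for every $v$. A criterion of the form
\begin{align}\label{logform}
C(g,f)=\log\det\int g\,EB[f]-\Psi\Big(\int\psi[f]\Big)
\end{align}
will be called a \textit{logarithmic Bregman criterion of size $r$}. It is a piecewise Bregman transform, because $\lambda(g)$ is a positive definite matrix. Up to a positive factor, this form covers every divergence obtained by applying weighted log determinants to the segments of (\ref{breg}). The construction of \cite{R21} is the case of size one without derivatives.

For $0\le\alpha\le1$, writing $\ell=\log f$, consider
$$B_\alpha[f]:=f^{\alpha-1}\nabla f\,\nabla f^\top,\qquad S_\alpha[f]:=-f^\alpha\Big(\frac2{1+\alpha}\nabla^2\ell+\nabla\ell\,\nabla\ell^\top\Big).$$
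Direct differentiation gives $EB_\alpha=(1+\alpha)S_\alpha$. The matrix in (\ref{Mintro}) is $M_\alpha(g,f)=\int gS_\alpha[f]$, and
$$J_\alpha(f):=M_\alpha(f,f)=\int B_\alpha[f]$$
is positive definite. It is a generalized Fisher information matrix; compare \cite{L12}. The three segments of (\ref{breg}) are $\alpha J_\alpha(f)$, $(1+\alpha)M_\alpha(g,f)$ and $J_\alpha(g)$. This leads us to define
\begin{align}\label{LD}
\LD_\alpha(g,f):=\alpha\log\det J_\alpha(f)-(1+\alpha)\log\det M_\alpha(g,f)+\log\det J_\alpha(g).
\end{align}

\begin{proposition}\label{family}
Let $0\le\alpha\le1$ and $g,f\in\PP^*$. Then $\LD_\alpha(g,f)\in[0,\infty]$, and it vanishes only for $g=f$. Moreover $\LD_\alpha(g_A,f_A)=\LD_\alpha(g,f)$ for every invertible $A$. Thus $\LD_\alpha/(1+\alpha)$ is the divergence of an equivariant logarithmic Bregman criterion of size $d$ and order one.
\end{proposition}

\begin{proof}
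The function $\omega(y,u)=y^{\alpha-1}u^2$ is convex on $y>0$, since $\omega_{uu}>0$ and its Hessian has determinant $2\alpha(1-\alpha)y^{2\alpha-4}u^2$. Hence $v^\top B_\alpha v$ is convex. Fix $v\ne0$ and $t>0$, and bound $\omega(g,\partial_vg)$ from below by the tangent plane at $(tf,t\partial_vf)$. Integration gives
$$v^\top J_\alpha(g)v+\alpha t^{1+\alpha}\,v^\top J_\alpha(f)v\ \ge\ (1+\alpha)t^\alpha\,v^\top M_\alpha(g,f)v .$$
Equality requires $\omega_u$ to agree at the two points, that is, $g^{\alpha-1}\partial_vg=t^\alpha f^{\alpha-1}\partial_vf$ everywhere. The choice $t^{1+\alpha}=v^\top J_\alpha(g)v/v^\top J_\alpha(f)v$ yields
\begin{align}\label{holder}
v^\top M_\alpha(g,f)v\le\big(v^\top J_\alpha(f)v\big)^{\frac\alpha{1+\alpha}}\big(v^\top J_\alpha(g)v\big)^{\frac1{1+\alpha}} .
\end{align}
We may assume that $M_\alpha(g,f)$ is positive definite. Choose a basis $v_1,\dots,v_d$ of determinant one in which the quadratic forms $J_\alpha(f)$ and $J_\alpha(g)$ are both diagonal. Hadamard's inequality and (\ref{holder}) give
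$$\det M_\alpha(g,f)\le\prod_iv_i^\top M_\alpha(g,f)v_i\le\det J_\alpha(f)^{\frac\alpha{1+\alpha}}\det J_\alpha(g)^{\frac1{1+\alpha}},$$
which is non-negativity. If $\LD_\alpha(g,f)=0$, then (\ref{holder}) is an equality for every $v_i$. For $\alpha=0$ this gives $\nabla\log(g/f)=0$. For $\alpha>0$ it shows that $g^\alpha-(tf)^\alpha$ is constant on lines parallel to $v_1$, and hence zero. In both cases $g=f$. Finally, $M_\alpha(g_A,f_A)=|\det A|^\alpha A^\top M_\alpha(g,f)A$, and the coefficients in (\ref{LD}) add up to zero.
\end{proof}

Like the LDPD, the expression (\ref{LD}) is unchanged when $g$ or $f$ is multiplied by a positive constant. If $\alpha>0$ and $f$ is normal, then $S_\alpha[f](x)\to0$ as $|x|\to\infty$. A fraction $\epsilon<1$ of outliers moving to infinity therefore shifts $\log\det M_\alpha(g,f)$, in the limit, by $d\log(1-\epsilon)$, which does not depend on $f$. This is the mechanism emphasized in \cite{FE08} for the LDPD.

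For $\alpha=0$ the estimator maximizes the determinant of the matrix whose trace is maximized in score matching. The difference can be large. Take the model $N(\theta e,\Sigma)$ with $e$ and $\Sigma$ known. Let $\hat\Sigma$ be the empirical covariance matrix and $\delta=\bar X-\theta e$. The empirical version of $M_0$ is $\Sigma^{-1}(2\Sigma-\hat\Sigma-\delta\delta^\top)\Sigma^{-1}$. With probability tending to one, the minimum $\LD_0$ estimator therefore minimizes $\delta^\top(2\Sigma-\hat\Sigma)^{-1}\delta$, so it is asymptotically efficient. Score matching minimizes $\delta^\top\Sigma^{-2}\delta$. For $\Sigma=\diag(1,\kappa)$ and $e=(1,\kappa)^\top$ its efficiency is $4\kappa/(1+\kappa)^2$, which tends to zero as $\kappa\to\infty$.

\subsection{Conditions for a Bregman Transform Being Equivariant}

We first reduce equivariance to a property of a space of scores. It is convenient to write a jet as $(y,z)$, where $y=f(x)$ and $z$ is the Taylor polynomial of degree $k$ of $\log f(x+\cdot)-\log f(x)$. The invertible matrices act on scores by
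$$s^A(y,z):=s(|\det A|\,y,\ z\circ A),\qquad\text{and then}\qquad\int g_A\,s[f_A]=\int g\,s^A[f].$$
An \textit{invariant space} is a finite dimensional space of scores which contains the constants and is preserved by this action. An example is the span $V_\alpha$ of $1$ and the entries of $S_\alpha$, since $S_\alpha^A=|\det A|^\alpha A^\top S_\alpha A$. Its dimension is $1+d_*$. For a criterion (\ref{crit}), let $V$ be the span of $1,s_1,\dots,s_m$.

\begin{lemma}\label{inv}
Let $C$ be a non-degenerate equivariant criterion.
\begin{itemize}
\item[(a)] For every finite dimensional space of scores $U\supseteq V$ there is $g\in\PP$ with the following property. Whenever $V^A\subseteq U$, the score $(\sigma_{g_A})^A-\kappa_A\sigma_g$ is constant for some $\kappa_A>0$.
\item[(b)] Some tangent score belongs to an invariant space $W\subseteq V$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose jets $\zeta_1,\dots,\zeta_q$ such that only the zero element of $U$ vanishes at all of them. Choose $g\in\PP$ with jet $\zeta_i$ at both $ie_1$ and $-ie_1$, where $e_1,\dots,e_d$ is the standard basis. Let $L$ be the segment from $e_1$ to $qe_1$, and let $\chi$ be a smooth cutoff with compact support in $\{x_1>0\}$ which equals one near $L$. Put
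$$f_N=g+\chi\cdot\big(g(\cdot+e_1/N)-g\big)+c_N\chi_0 .$$
Here $\chi_0$ is a fixed bump supported away from $L$ and the points $-ie_1$, and $c_N\to0$ restores the total mass. For large $N$ we have $f_N\in\PP$. Also $f_N=g$ outside a fixed compact set, and $f_N\to g$ with all derivatives.

Fix $A$ with $V^A\subseteq U$, and let
$$\Gamma(p)=C(p,g)-C(p,f_N),\qquad\Gamma_A(p)=C(p_A,g_A)-C(p_A,(f_N)_A).$$
For large $N$ and $p$ on the segment between $g$ and $f_N$, all the arguments of $T$ lie in the neighbourhoods given by (C1). By (C2), $\Gamma(g)\ge0\ge\Gamma(f_N)$, so $\Gamma$ vanishes at a point $p_N$ of this segment. By equivariance, $\Gamma$ and $\Gamma_A$ always have the same sign. Let $h$ be smooth and compactly supported with $\int h=0$. The derivatives of $\Gamma$ and $\Gamma_A$ at $p_N$ in the direction $h$ are
$$\int h\,\big(\sigma_N[g]-\sigma_N'[f_N]\big)\qquad\text{and}\qquad\int h\,\big(\tau_N[g]-\tau_N'[f_N]\big),$$
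where $\sigma_N,\sigma'_N\in V$ tend to $\sigma_g$ and $\tau_N,\tau'_N\in V^A$ tend to $(\sigma_{g_A})^A$. These two linear functionals of $h$ never have opposite signs. Hence $a_N$ times the first equals $1-a_N$ times the second, for some $a_N\in[0,1]$.

With $\rho=a_N\sigma_N-(1-a_N)\tau_N$, it follows that $\rho[g]=\rho'[f_N]$ on $\R^d$ for some $\rho'\in U$. Evaluation at the points $-ie_1$ gives $\rho'=\rho$. Evaluation on $L$ then gives $\rho[g](x)=\rho[g](x+e_1/N)$ for $x\in L$. Therefore $\rho(\zeta_1)=\dots=\rho(\zeta_q)$, and $\rho$ is constant. Along a subsequence $a_N\to a$, so $a\sigma_g-(1-a)(\sigma_{g_A})^A$ is constant. Non-degeneracy forces $0<a<1$.

(b) The space $W=\bigcap_AV^A$ is invariant. Since $V$ is finite dimensional, $W$ is the intersection over a finite set of matrices which includes the identity. Apply (a) to the sum $U$ of the corresponding spaces $V^A$. Then $\sigma_g$ lies in each of them.
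\end{proof}

Next we look at functions of a single linear form. For a polynomial $a$ in one variable of degree at most $k$ with $a(0)=0$, and for $\xi\in\R^d$, put $a_\xi(x):=a(\xi\cdot x)$. Let $\HH_w$ be the space of homogeneous polynomials of degree $w$ on $\R^d$, of dimension $\binom{d+w-1}{w}$. We use the standard fact that $\HH_w$ is an absolutely irreducible representation of $SL_d(\R)$ \cite{FH91}.

\begin{lemma}\label{ridge}
Let $s$ belong to an invariant space $W$. Then $\xi\mapsto s(y,a_\xi)$ is a polynomial whose degree is bounded independently of $(y,a)$. If the largest degree $w=w(s)$ is positive, then $\dim W\ge1+\binom{d+w-1}{w}$.
\end{lemma}

\begin{proof}
For $i\ne j$, the matrices $I+te_ie_j^\top$ act on $W$ as a continuous one parameter group $e^{tX}$. Conjugation by a diagonal matrix replaces $t$ by $2t$. Thus $X$ is similar to $2X$, and so it is nilpotent. Since $a_\xi\circ A=a_{A^\top\xi}$, it follows that $s(y,a_{\xi+t\xi_ie_j})$ is a polynomial in $t$ of degree less than $\dim W$. So $s(y,a_\xi)$ is such a polynomial in $\xi_j$ whenever another coordinate of $\xi$ is non-zero, and by continuity always. Lagrange interpolation in each variable proves the first claim.

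Fix $(y,a)$ at which the degree $w$ occurs. Send each $\tau\in W$ to the part of degree $w$ of $\xi\mapsto\tau(y,a_\xi)$. This map $W\to\HH_w$ is non-zero and commutes with $SL_d(\R)$, so it is onto. Its kernel contains the constants.
\end{proof}

Convexity will be used through periodic functions. Let $p,q$ be smooth, positive and periodic with respect to a common lattice of full rank, and let $\av{\cdot}$ denote the mean over a period. For a score $s$ define
$$H_s(p):=\int_0^1\av{(p-1)\,s[1+t(p-1)]}\,dt,\qquad\Delta_s(p,q):=H_s(p)-H_s(q)-\av{(p-q)\,s[q]}.$$
We call $s$ \textit{proper} if $\Delta_s(p,q)\ge0$ for all such pairs, and we use the same definition in dimension one. For a proper score, $H_s$ is convex and
\begin{align}\label{mono}
0\le\Delta_s(p,q)\le\Delta_s(p,q)+\Delta_s(q,p)=\av{(p-q)(s[p]-s[q])}.
\end{align}
We record three elementary facts.
\begin{itemize}
\item[(P1)] If some functional satisfies $H(p)\ge H(q)+\av{(p-q)s[q]}$ for all pairs, then $s$ is proper. Indeed, this inequality and the continuity of $s$ give $\frac d{dt}H(q+th)=\av{h\,s[q+th]}$, so $H=H_s+H(1)$. In particular $Eb$ is proper for convex $b$, with $H(p)=\av{b[p]}$.
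\item[(P2)] Properness is preserved by positive multiples, by adding constants, by locally uniform limits and by $s\mapsto s^A$. For the last, use $H(p)=H_s(p_A)/|\det A|$. If $s$ is proper and $\xi\neq0$, then $(y,a)\mapsto s(y,a_\xi)$ is proper in dimension one, as one sees by taking functions of $\xi\cdot x$.
\item[(P3)] If $s$ and $-s$ are both proper, then $s$ is constant. Indeed, $\Delta_s=0$ makes $H_s$ affine, so its gradient $s[q]$ equals $s[1]$.
\end{itemize}

The next lemma passes from functions of one linear form to arbitrary jets. Its first step is Minty's monotonicity argument \cite{M62}, applied to rapid oscillations.

\begin{lemma}\label{osc}
Let $s$ be proper and $1\le j\le d$. Suppose that, for every $c>0$ and $\eta\in\Z^d$, the functions $s[q]$ with
\begin{align}\label{waves}
q(x)=c+\tfrac c2\cos\big((\eta+Ne_j)\cdot x+\theta\big),\qquad N\in\Z,\ \theta\in\R,
\end{align}
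are uniformly bounded. Then $s$ does not depend on any $\partial^\beta f$ with $\beta_j\ge1$.
\end{lemma}

\begin{proof}
By downward induction, assume that $s$ depends only on the $\partial^\beta f$ with $\beta_j\le\nu$, where $\nu\ge1$. We remove those with $\beta_j=\nu$. All functions below are $2\pi$-periodic in each variable. Fix a smooth $p>0$ and a trigonometric polynomial $u$ which does not depend on $x_j$. Let $\phi(x,t)$ be the value of $s$ at the jet of $p$ at $x$, after $t\,\partial^{\beta-\nu e_j}u(x)$ has been added to every entry with $\beta_j=\nu$. The jets of $p$ and $u$ at a point are arbitrary, so it suffices to prove that $\phi$ does not depend on $t$.

Let $\rho$ be a smooth function of one variable with mean zero. Choose a periodic $R$ with mean zero and $R^{(\nu)}=\rho$, and put $h_N(x)=N^{-\nu}u(x)R(Nx_j)$. Then $h_N\to0$ and
$$s[p+h_N](x)=\phi\big(x,\rho(Nx_j)\big)+o(1),$$
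both uniformly. Hence $s[p+h_N]$ is bounded and converges weakly to $\bar\phi(x)=\frac1{2\pi}\int_0^{2\pi}\phi(x,\rho(\tau))\,d\tau$. For smooth $h$ and small $\epsilon$, apply (\ref{mono}) to $p+h_N$ and $p+\epsilon h$, and let $N\to\infty$. This gives $\epsilon\av{h(\bar\phi-s[p+\epsilon h])}\le0$. Letting $\epsilon\to0$ from both sides, we obtain $\bar\phi=\phi(\cdot,0)$. By bounded approximation this identity also holds when $\rho$ has mean zero and takes only two values $t_1<0<t_2$. It then says that $(\phi(x,t)-\phi(x,0))/t$ is the same at $t_1$ and $t_2$. Therefore
$$\phi(x,t)=\phi(x,0)+t\,\phi_1(x)$$
for a continuous function $\phi_1$.

Now take $\rho=t\cos$, fix $0<c<\min p$, $\eta\in\Z^d$ and $\theta$, and let $k_N=\frac c8\cos(\eta\cdot x+\theta)\cos(Nx_j)$. The function $h_N+k_N$ is a combination of cosine waves with frequencies $\eta'\pm Ne_j$, where $\eta'$ ranges over a finite set independent of $t$ and $N$. For large $N$ their amplitudes add up to at most $c/4$. So $c+2(h_N+k_N)$ is a convex combination of functions $q$ of the form (\ref{waves}). On these, $H_s(q)\le H_s(c)+\av{(q-c)s[q]}$ is bounded above. Since $p+h_N+k_N$ is the average of $2p-c$ and $c+2(h_N+k_N)$, there is a constant $K$, independent of $t$, such that for large $N$
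$$K\ge H_s(p+h_N+k_N)\ge H_s(p)+\av{h_N\,s[p]}+\av{k_N\,s[p+h_N]}.$$
The right side tends to $H_s(p)+\frac{ct}{16}\av{\phi_1\cos(\eta\cdot x+\theta)}$. As $t\in\R$ is arbitrary, every Fourier coefficient of $\phi_1$ vanishes.
\end{proof}

We can now find the smallest invariant spaces in which derivatives occur.

\begin{proposition}\label{spaces}
Suppose that an invariant space $W$ contains a proper score $\sigma$ which is not a function of $y$ alone. Then $\dim W\ge1+d_*$. If equality holds, then $W=V_\alpha$ for some $\alpha\in[0,1]$.
\end{proposition}

\begin{proof}
If $\sigma(y,a_\xi)$ never depended on $\xi$, it would equal $\sigma(y,0)$. Lemma~\ref{osc} would then apply for every $j$, contrary to the hypothesis. Suppose that $w(\sigma)=1$, and fix $\xi\neq0$. As $t\to\pm\infty$, the scores $\sigma(y,a_{t\xi})/|t|$ converge to plus and minus the linear part of $\sigma(y,a_\xi)$. By (P2) and (P3) this linear part is constant in $(y,a)$. It vanishes at $a=0$, so it is zero, a contradiction. Thus $w(\sigma)\ge2$, and Lemma~\ref{ridge} gives the bound.

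Assume equality. Then $w(\sigma)=2$. The map in the proof of Lemma~\ref{ridge} restricts to an isomorphism $\pi$ of $SL_d(\R)$-representations from $W_0:=\{s\in W:s(1,0)=0\}$ onto $\HH_2$. Apply Schur's lemma, for fixed $(y,a)$, to each homogeneous part of $s(y,a_\xi)$. This gives a continuous function $F\not\equiv0$ with
\begin{align}\label{schur}
s(y,a_\xi)=F(y,a)\,\pi(s)(\xi)\qquad\text{for all }s\in W_0 .
\end{align}
In particular $s(y,0)=0$ for all $y$, so $W_0$ is preserved by all invertible matrices. Define $s_v\in W_0$ by $\pi(s_v)(\xi)=(v\cdot\xi)^2$. These scores span $W_0$, they are quadratic in $v$, and $(s_v)^A=s_{Av}$ when $\det A=1$.

After subtracting a constant and rotating, we may assume that $\sigma\in W_0$ and $\pi(\sigma)(e_1)\ne0$. For $A=\diag(t,1/t,1,\dots,1)$, the proper scores $t^{-2}\sigma^A$ tend to $\pi(\sigma)(e_1)\,s_{e_1}$ as $t\to\infty$. Changing the sign of $\pi$ if necessary, we conclude that $s_{e_1}$ is proper. By (\ref{schur}) it satisfies the hypothesis of Lemma~\ref{osc} for each $j\ne1$. Hence it depends only on $y$ and the restriction of $z$ to the first axis. Since $SL_d(\R)$ is transitive on the non-zero vectors,
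\begin{align}\label{dir}
s_v(y,z)=F\big(y,\ t\mapsto z(tv)\big)\qquad\text{for all }v\ne0\text{ and all jets }(y,z).
\end{align}

It remains to identify $F$. Take $z(x)=a(x_1)+x_2\,\tilde a(x_1)/x_1$ and $v=e_1+\tau e_2$ in (\ref{dir}). This shows that $F(y,a+\tau\tilde a)$ is a polynomial of degree at most two in $\tau$, for all $a$ and $\tilde a$. So $F(y,\cdot)$ is a polynomial in the coefficients of $a$. Also $F(y,a(t\,\cdot))=t^2F(y,a)$, because $s_{tv}=t^2s_v$. Only the monomials $a''(0)$ and $a'(0)^2$ have this property. By Schur's lemma the matrices $tI$, $t>0$, act on $W_0$ by scalars. These are continuous and multiplicative in $t$, so they are powers of $t$. Consequently, for some real $\alpha,c_1,c_2$,
$$F[p]=p^\alpha\big(c_1\ell''+c_2\ell'^2\big),\qquad\ell=\log p .$$

By (P2), $F$ is proper in dimension one. Since $H_F$ is translation invariant, $\av{(p(\cdot+t)-p)F[p]}\le0$ for all $t$. Differentiating at $t=0$ and integrating by parts, we get
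$$0=\av{p'F[p]}=\Big(c_2-\frac{1+\alpha}2c_1\Big)\av{p^{1+\alpha}\ell'^3}.$$
The last mean is non-zero for $\ell=\epsilon(\sin x+\frac12\sin2x)$ with small $\epsilon>0$. So $c_2=(1+\alpha)c_1/2$ and $c_1\neq0$. This identifies $F$ as the gradient of
$$H_F(p)=-\frac{c_1}2\av{p^{\alpha-1}p'^2}.$$
Here $c_1<0$, because $H_F(p)=\Delta_F(p,1)\ge0$. The second derivative of $\av{p^{\alpha-1}p'^2}$ in the direction $h=p^{1-\alpha}$ is
$$\av{2p^{\alpha-1}h'^2+4(\alpha-1)p^{\alpha-2}p'hh'+(\alpha-1)(\alpha-2)p^{\alpha-3}p'^2h^2}=\alpha(1-\alpha)\av{p^{-1-\alpha}p'^2}.$$
Convexity of $H_F$ therefore forces $0\le\alpha\le1$. By (\ref{dir}), $s_v$ is a fixed non-zero multiple of $v^\top S_\alpha v$, and $W=V_\alpha$.
\end{proof}

If a criterion has $m=d_*$ and $V=V_\alpha$, then $s$ is an invertible affine function of $S_\alpha$. We may then take $M_\alpha(g,f)$ as the first argument of $T$. The next lemma explains why the determinant appears. A related fact about affine invariant functions of a positive definite matrix is proved in \cite{L20}.

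\begin{lemma}\label{det}
Let $C(g,f)=\Phi(M_\alpha(g,f))-\Psi(\int\psi[f])$ be a non-degenerate equivariant criterion whose tangent scores are proper. Then, on the positive definite matrices, $\Phi$ is a strictly increasing function of the determinant.
\end{lemma}

\begin{proof}
Let $G$ be the gradient of $\Phi$, viewed as a symmetric matrix, so that $\sigma_g=\tr(G(J_\alpha(g))S_\alpha)$. Take $g$ from Lemma~\ref{inv}(a) with $U=V_\alpha$, and put $J=J_\alpha(g)$. For every invertible $A$,
\begin{align}\label{grad}
A\,G\big(|\det A|^\alpha A^\top JA\big)A^\top=\kappa'_A\,G(J)\qquad\text{with }\kappa'_A>0 .
\end{align}
Let $A=J^{-1/2}OJ^{1/2}$ with $O$ orthogonal. Then conjugation by $O$ multiplies the non-zero matrix $J^{1/2}G(J)J^{1/2}$ by $\kappa'_A$, and comparison of norms gives $\kappa'_A=1$. Hence $G(J)=cJ^{-1}$ with $c\ne0$. Both $\sigma_g$ and $\tr(J^{-1}S_\alpha)$ are proper, so $c>0$ by (P3). The argument of $G$ on the left of (\ref{grad}) runs through all positive definite matrices $M$. Therefore $G(M)$ is always a positive multiple of $M^{-1}$, the gradient of $\log\det$. The level sets of the determinant in the positive definite cone are connected, and the claim follows.
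\end{proof}

We are ready for the main result.

\begin{theorem}\label{main}
Let $d\ge2$ and $n\ge1$.
\begin{itemize}
\item[(i)] An equivariant Bregman transform of order $n$ has at least $\binom{d+2n-1}{2n}$ averages. There is one with exactly this number, whose divergence vanishes only for $g=f$.
\item[(ii)] If an equivariant Bregman transform of positive order has $d_*=d(d+1)/2$ averages, then they are an invertible affine function of $M_\alpha(g,f)$ for some $\alpha\in[0,1]$. If it is also piecewise, its cross term is a strictly increasing function of $\det M_\alpha(g,f)$ wherever $M_\alpha(g,f)$ is positive definite.
\item[(iii)] On $\PP$, the divergences of the equivariant logarithmic Bregman criteria of positive order and size $r\le d$ are exactly $\LD_\alpha/(1+\alpha)$, $0\le\alpha\le1$. All these criteria have size $d$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $b=\lambda\cdot B$ with $\lambda$ interior to $\Lambda_B$. For $\xi\in\Z^d$, let $\hat\xi$ be the direction in $\JJ_n$ with entries $\xi^\beta$ for $|\beta|=n$ and zero otherwise. These directions span the space of derivatives of order $n$. We claim that
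\begin{align}\label{notaffine}
b\text{ is not affine on some line parallel to some }\hat\xi .
\end{align}
Suppose otherwise, and let $\mu\in\Lambda_B$. Both $\mu\cdot B$ and $b-\epsilon\mu\cdot B$ are convex for small $\epsilon>0$, so $\mu\cdot B$ is also affine on all these lines. By the tangent plane inequality, a smooth convex function which is affine on two parallel full lines has the same slope on both. Since $\Lambda_B$ spans $\R^m$, the derivative of $B$ in each direction $\hat\xi$ is constant. This contradicts the definition of the order and proves (\ref{notaffine}).

For $\sigma=Eb$, the quantity $\Delta_\sigma(p,q)$ is the mean of the non-negative gap between $b$ at the jet of $p$ and its tangent plane at the jet of $q$. If $\sigma$ were constant, (\ref{mono}) would make $b$ affine. Thus a Bregman transform of positive order is non-degenerate, and its tangent scores are proper by (P1).

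By Lemma~\ref{inv}(b), some tangent score $\sigma=Eb$ lies in an invariant space $W\subseteq V$. Let $w=w(\sigma)$, with $w=0$ if no positive degree occurs. Since $\dim W\le m+1$, the lower bound follows from Lemma~\ref{ridge} once we show that $w\ge2n$.

Fix a smooth positive $2\pi\Z^d$-periodic $p$, a number $0<c<\min p$, and $\xi\in\Z^d\setminus\{0\}$. Put $u_N(x)=\cos(N\xi\cdot x)$ for $N\ge1$. The coefficients of the polynomial in Lemma~\ref{ridge} are smooth in $(y,a)$, because they are obtained from $\sigma$ by interpolation. Hence $|\sigma[c+tu_N]-\sigma[c]|\le K|t|N^w$ for $|t|\le c/2$. By (\ref{mono}),
$$H_\sigma(c+tu_N)\le H_\sigma(c)+Kt^2N^w .$$
Let $t_N=\frac c4N^{-w/2}$. The function $p+t_Nu_N$ is the average of $2p-c$ and $c+2t_Nu_N$, so $\Delta_\sigma(p+t_Nu_N,p)\le K'$ for all $N$. If $w<2n$, then for every fixed $t>0$ and large $N$, convexity gives
$$\Delta_\sigma(p+tN^{-n}u_N,\,p)\le K'\,\frac{tN^{-n}}{t_N}\longrightarrow0 .$$
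On the other hand, if $\zeta(x)$ is the $n$-jet of $p$, the left side converges to the mean over $(x,\tau)$ of
$$b\big(\zeta(x)+t\cos\tau\ \hat\xi\big)-b(\zeta(x))-t\cos\tau\ \nabla b(\zeta(x))\cdot\hat\xi .$$
This function is continuous and non-negative, so it vanishes identically. As $p$, $t$ and $\xi$ are arbitrary, this contradicts (\ref{notaffine}). Hence $w\ge2n$.

To attain the bound we borrow the volume construction behind the affine Sobolev energies of \cite{LYZ02}. Let $B[f]$ be the vector of coefficients of the form $v\mapsto(\partial_v^nf)^2$ in $\HH_{2n}$. It has order $n$ and $\binom{d+2n-1}{2n}$ components. Take $s=EB$ and $\psi=B$. Then $\int g\,s[f]-\int\psi[f]$ is the vector of coefficients of
$$Q_{g,f}(v)=2(-1)^n\int g\,\partial_v^{2n}f-\int(\partial_v^nf)^2=\int(\partial_v^ng)^2-\int\big(\partial_v^n(g-f)\big)^2 .$$
If $Q_{g,f}$ is positive on the unit sphere, as it is for $f=g$, put
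$$C(g,f)=-\log\vol\{v:Q_{g,f}(v)\le1\}=-\log\Big(\frac1d\int_{|v|=1}Q_{g,f}(v)^{-d/(2n)}\,dv\Big).$$
Otherwise put $C(g,f)=-\infty$. Then (C1) and (C2) hold. The equality $C(g,f)=C(g,g)$ makes $g-f$ a polynomial, and hence zero. Since $Q_{g_A,f_A}(v)=|\det A|\,Q_{g,f}(Av)$, the matrix $A$ changes $C$ by an additive constant, so $C$ is equivariant. Finally, $\lambda(g)$ acts on $\HH_{2n}$ by integration against a continuous, strictly positive weight on the sphere. Every linear functional on $\HH_{2n}$ is integration against an element of $\HH_{2n}$, so all functionals near $\lambda(g)$ also have positive weights. Thus $\lambda(g)$ is interior to $\Lambda_B$.

(ii) The score $\sigma$ above is proper, and it is not a function of $y$ alone because $w\ge2$. Proposition~\ref{spaces} gives $W=V=V_\alpha$, and Lemma~\ref{det} gives the second statement.

(iii) Each $\LD_\alpha/(1+\alpha)$ occurs, by Proposition~\ref{family}. Conversely, consider an equivariant criterion (\ref{logform}) of positive order. It has $r(r+1)/2$ averages, so $r=d$ by (i). By (ii), $EB=\mathcal L(S_\alpha)+K$, where $\mathcal L$ is a linear bijection of the symmetric matrices and $K$ is a constant matrix. For positive definite $M$, the matrix $\mathcal LM+K$ is positive definite by (C1), and its determinant is a function of $\det M$ by (ii).

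Each homogeneous part of the polynomial $\det(\mathcal LM+K)$ is therefore invariant under $M\mapsto A^\top MA$ with $\det A=1$. The part of degree $d-1$ is $\tr(K\adj(\mathcal LM))$. By invariance it is a multiple of $(\det M)^{(d-1)/d}$ on the positive definite cone. Being a polynomial, it must be zero. Since $\mathcal L$ is onto, this gives $K=0$, and then $\det\mathcal LM=c\det M$ for all $M$, with $c>0$. So $\mathcal L$ permutes the connected components of the set of invertible symmetric matrices, and it maps the positive definite cone onto itself. It follows that
$$\log\det\int g\,EB[f]=\log\det M_\alpha(g,f)+\log c$$
for all $g,f\in\PP$, including the cases where both sides are $-\infty$. Consequently
$$D(g,f)=\frac{\LD_\alpha(g,f)}{1+\alpha}+\Theta(f)-\Theta(g),\qquad\Theta(f):=\Psi\Big(\int\psi[f]\Big)-\frac\alpha{1+\alpha}\log\det J_\alpha(f).$$

Let $f_t$ be the density proportional to $g^{1-t}f^t$. It lies in $\PP$ for $t$ in a neighbourhood of $[0,1]$. The function $\LD_\alpha(f_t,f_{t'})$ is smooth near $t=t'$, non-negative, and zero at $t=t'$. It is therefore $O((t-t')^2)$. Applying $D\ge0$ in both orders, we get $\Theta(f_t)-\Theta(f_{t'})=O((t-t')^2)$. Hence $\Theta(f)=\Theta(g)$.
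\end{proof}

\subsection{Criteria without Integrals of the Model}

We call a criterion \textit{normalization-free} if $l=0$ and the scores $s_i(y,z)$ do not depend on $y$. Its empirical version uses only the derivatives of $\log f$ at the observations. For such criteria no Bregman function has to be given. The scores may have any finite order and need only be continuous.

\begin{theorem}\label{free}
Let $d\ge2$. A non-degenerate, equivariant, normalization-free criterion $C$ has at least $d(d+1)/2$ averages, and $\log\det M_0(g,f)$ attains this number. If $C$ has exactly $d(d+1)/2$ averages, then
$$C(g,f)\ge C(g,\tilde f)\iff\LD_0(g,f)\le\LD_0(g,\tilde f)$$
for all $g,f,\tilde f\in\PP$ such that at least one of these two values of $\LD_0$ is finite.
\end{theorem}

\begin{proof}
We first show that every tangent score $\sigma_g$ is proper. Let $p,q$ be smooth and positive, and equal to one outside a compact set. Let $\chi$ be a smooth, compactly supported cutoff which equals one near that set. Take $|x_N|\to\infty$, and let $g_N^p\in\PP$ be the density proportional to
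$$p(x-x_N)\;g(x)^{1-\chi(x-x_N)}\,g(x_N)^{\chi(x-x_N)} .$$
Define $g^q_N$ in the same way. The displayed function differs from $g$ only on a translate of the support of $\chi$. There both are $O(g(x_N))$, because $\log g$ is Lipschitz. Each derivative of $\log g^p_N$ and $\log g_N^q$ of positive order is bounded uniformly in $N$. Since $s$ does not depend on $y$, the vectors $\int g^p_Ns[g^p_N]$ and $\int g^p_Ns[g^q_N]$ both tend to $\int g\,s[g]$. Their difference is exactly $\epsilon_N\int p\,(s[p]-s[q])$ for some $\epsilon_N>0$. Dividing $D(g^p_N,g^q_N)\ge0$ by $\epsilon_N$ and using the mean value theorem, we obtain
\begin{align}\label{plant}
\int p\,\big(\sigma_g[p]-\sigma_g[q]\big)\ge0 .
\end{align}
Now let $p,q$ be periodic. Take cutoffs $\chi_R$ with uniformly bounded derivatives, equal to one on $[-R,R]^d$ and to zero outside $[-R-1,R+1]^d$. Apply (\ref{plant}) to $p^{\chi_R}$ and $q^{\chi_R}$, divide by $(2R)^d$, and let $R\to\infty$. This gives $\av{p\,\sigma_g[p]}\ge\av{p\,\sigma_g[q]}$. So $\sigma_g$ is proper, by (P1) with $H(p)=\av{p\,\sigma_g[p]}$.

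The tangent scores are non-constant and do not depend on $y$. Lemma~\ref{inv}(b) and Proposition~\ref{spaces} therefore give $m\ge d_*$, and Proposition~\ref{family} shows that this number is attained. If $m=d_*$, then $V=V_\alpha$, and $\alpha=0$ because no score in $V$ depends on $y$. Thus $C(g,f)=\Phi(M_0(g,f))$. By Lemma~\ref{det}, $\Phi(M)=\varphi(\det M)$ for positive definite $M$, with $\varphi$ strictly increasing on $(0,\infty)$.

It remains to show that $\Phi(M)$ lies strictly below every value of $\varphi$ when $M$ is not positive definite. Let $\delta>0$. By diagonalizing $M$ we can find a positive definite $P$ such that $P-M$ is positive definite and $\det P<\delta$. By a linear change of variables we can find $g\in\PP$ which is constant near the origin and has $J_0(g)=P$. If $f\propto ge^u$ with $u$ smooth and compactly supported, integration by parts gives
$$M_0(g,f)=J_0(g)-\int g\,\nabla u\,\nabla u^\top .$$
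Take $u(x)=c\,\chi((P-M)^{1/2}x)$, where $\chi$ is now a radial bump with sufficiently small support. The last integral is then a positive multiple of $c^2(P-M)$, and we choose $c$ so that it equals $P-M$. Hence $M_0(g,f)=M$, and (C2) gives $\Phi(M)\le\Phi(P)<\varphi(\delta)$.
\end{proof}

\section{Conclusions}\label{sec3}

In dimension $d\ge2$, the least number of sample averages with which an affine equivariant Bregman transform can use derivatives of order $n$ is $\binom{d+2n-1}{2n}$. At the first of these levels the DPD--LDPD pair has a matrix counterpart. It is generated by $f^{\alpha-1}\nabla f\nabla f^\top$ with $0\le\alpha\le1$, and the family (\ref{LD}) exhausts the equivariant logarithmic transforms with derivatives at that level. Its endpoint $\LD_0$ is the unique smallest equivariant normalization-free criterion, in the sense of Theorem~\ref{free}.

These results concern criteria of the form (\ref{crit}), whose scores do not depend explicitly on $x$. They do not cover procedures which first standardize the data by a separate estimate of scatter. We have not classified the criteria with more than $d(d+1)/2$ averages, and we have not compared the efficiency or the breakdown point of $\LD_\alpha$ with those of the LDPD.

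\end{document}
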